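# Conditional deviation inequalities for contractive infinite memory processes: the memory exponent 5/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how far McDiarmid's inequality for contractive infinite memory processes survives when the infinite past is replaced by a sample of length $k$. We consider stationary processes on a bounded state space, for which the contraction coefficients and the Lipschitz coefficients of the log transition density are $O(i^{-\gamma})$. For $1<\gamma<3/2$, the unobserved past adds to the sub-Gaussian constant a random term $\Delta_k\le Ck^{5-4\gamma}$, with $\mathbb P(\Delta_k>v)\le\exp(-cvk^{4\gamma-4})$ for $v\ge Ck^{2-2\gamma}$. An explicit chain with four states attains both bounds up to the constants, along a geometric sequence of sample sizes and for $Ck^{2-2\gamma}\log k\le v\le ck^{5-4\gamma}$. Hence the inequality holds uniformly in the sample, for all processes of this class, if and only if $\gamma\ge5/4$. An application to the martingale decomposition in the observed filtration is given.

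**Keywords.** deviation inequalities, infinite memory, lower bounds, relative entropy, prediction.

**Mathematics Subject Classification:** 60E15, 60G10, 60G25, 60G42.

## 1 Introduction

A prediction interval should be valid given the data at hand, and this calls for conditional deviation inequalities. For contractive Markov chains, they follow from Dedecker and Fan [4] and Dedecker, Doukhan and Fan [5], by restarting the chain at the last observation.

Doukhan and Fan [6] extended these inequalities to the infinite memory models of [7], started from a deterministic past. Their constants are controlled by the sum of the contraction coefficients $a_i$, however slowly the $a_i$ decrease. Chazottes, Gallo and Takahashi [3] proved Gaussian bounds with the same feature on countable alphabets, both for a fixed past and for the stationary law. Alquier and Doukhan [1] recently treated the stationary law on bounded Polish spaces. Thus no rate of decay is needed if one conditions on the whole past, or on nothing.

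We ask whether these results can be improved to cover conditioning on a finite sample $X_1,\dots,X_k$. The arXiv version of [6] suggests that they can, since its key Proposition 3.1 is stated for a random past and for the filtration of the observations.

We show that a rate of decay is unavoidable. For bounded stationary processes with log-Lipschitz transition densities and memory $O(i^{-\gamma})$, the exact condition is $\gamma\ge5/4$. Below this value, some samples split the conditional law of the future into two distant parts, even when $\sum a_i$ is arbitrarily small. We also obtain the best possible exponential order for the probability of such samples. To our knowledge, both the upper and the lower bounds are new.

The upper bound rests on a reverse inequality for relative entropy, which we iterate by Widman's hole-filling device from elliptic regularity [11]. The example superposes block sums at widely separated scales, as in Bramson and Kalikow [2]. The idea that conditioning may create a phase transition among the hidden variables comes from the theory of non-Gibbsian measures, see van Enter, Fernández and Sokal [8]. It also appears for factors of infinite memory chains in [9].

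Section 2 presents the model and Section 3 the entropy estimate. The matching bounds are stated in Section 4 and applied in Section 5. The proofs for Sections 3 and 4 are in the Appendix.

## 2 Stationary iterated random functions with infinite memory

### 2.1 The model

Let $(\mathcal X,d)$ be a complete separable metric space with $d\le1$. Let $(X_t)_{t\in\mathbb Z}$ be a stationary process such that
$$X_t=F\big((X_{t-i})_{i\ge1};\varepsilon_t\big),$$
where the $\varepsilon_t$ are i.i.d. and $(\varepsilon_s)_{s>t}$ is independent of $\mathcal G_t=\sigma(X_s,\,s\le t)$. We assume that, for some $A>0$ and $\gamma>1$,
$$\mathbb E\,d\big(F(z;\varepsilon_1),F(z';\varepsilon_1)\big)\le\sum_{i\ge1}a_i\,d(z_i,z_i'),\qquad a:=\sum_{i\ge1}a_i<1,\qquad 0\le a_i\le Ai^{-\gamma}.\tag{2.1}$$
We also assume that $F(z;\varepsilon_1)$ has a positive density $p(\cdot\,|z)$ with respect to a measure $\pi$, and that
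$$|\log p(b|z)-\log p(b|z')|\le A\sum_{i\ge1}i^{-\gamma}d(z_i,z_i'),\qquad b\in\mathcal X.\tag{2.2}$$
We may take for $\pi$ the law of $F(z^0;\varepsilon_1)$ for a fixed $z^0$. Then $\pi$ is a probability and $|\log p|\le A\sum i^{-\gamma}$. Both conditions remain true when $\gamma$ is decreased.

Set $R=1/(1-a)$ and $\mathcal F_k=\sigma(X_1,\dots,X_k)$. The letters $c,C$ denote positive constants which depend only on $(a,A,\gamma)$ and may change from line to line.

### 2.2 Examples

1. *Finite state spaces.* If $\mathcal X$ is finite, $d$ is the discrete metric and the transition probabilities are bounded away from zero, then (2.1) implies (2.2), with a larger $A$.

2. *Mean field mixtures* (compare [1]). Let $P_0,P_1$ be probabilities on $[0,1]$, and let $r$ be a Lipschitz function with values in a compact subset of $(0,1)$. Draw $X_t$ from $P_1$ with probability $r(\sum_i\alpha_iX_{t-i})$, and from $P_0$ otherwise. Both conditions hold if $\operatorname{Lip}(r)\sum|\alpha_i|<1$ and $\alpha_i=O(i^{-\gamma})$.

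3. *A chain with four states.* Let $\Lambda=2^{14}$, and take any $\kappa>0$ with $\kappa\sum_{j\ge1}\Lambda^{j(1-\gamma)}\le1/4$. Let $Y_t$ be uniform on $\{-1,1\}$ and $V_t$ uniform on $[-1,1]$, all these variables being independent. Define $X_t=(Y_t,W_t)$ by
$$\phi_t=\kappa\sum_{j\ge1}\Lambda^{-j\gamma}\Big(Y_t\sum_{i=1}^{\Lambda^j}Y_{t-i}\Big)_+,\qquad W_t=\begin{cases}1&\text{if }V_t\le\phi_t,\\-1&\text{otherwise.}\end{cases}\tag{2.3}$$
Here $\varepsilon_t=(Y_t,V_t)$, $d$ is the discrete metric, and $0\le\phi_t\le1/4$. Changing $Y_{t-i}$ changes $\phi_t$ by at most $2a_i$, where
$$a_i=\kappa\sum_{j\ge1:\ \Lambda^j\ge i}\Lambda^{-j\gamma}\le2\kappa i^{-\gamma}.$$
Hence (2.1) holds with $a\le1/4$, and $a\to0$ as $\kappa\to0$. All transition probabilities are at least $3/16$, so (2.2) holds too. One may take $A=6\kappa$.

## 3 Separately Lipschitz functions of the future

A function $f$ on a finite or countable power of $\mathcal X$ *has constants* $\mathbf c=(c_i)$ if $\sum c_i<\infty$ and
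$$|f(x)-f(x')|\le\sum_ic_i\,d(x_i,x_i').$$
For $f$ defined on $\mathcal X^n$, let $\Pi f(z)$ be the expectation of $f(X_1,\dots,X_n)$ when the recursion starts from $(X_0,X_{-1},\dots)=z$. Let $\mu$ be the stationary law of $(X_0,X_{-1},\dots)$.

A variable $\xi$ is *$v$-sub-Gaussian* if $\mathbb Ee^{t(\xi-\mathbb E\xi)}\le e^{vt^2/2}$ for all real $t$. This implies $\mathbb Ee^{(\xi-\mathbb E\xi)^2/(4v)}\le\sqrt2$. Write $D$ for relative entropy. If $\xi$ is $v$-sub-Gaussian under $\mu$, the inequality $\nu(g)\le D(\nu\|\mu)+\log\mu(e^g)$ gives, for every probability $\nu$,
$$\nu\big((\xi-\mu(\xi))^2\big)\le4v\,\big(1+D(\nu\|\mu)\big).\tag{3.1}$$

The first proposition collects known facts, see [1, 3, 6].

**Proposition 3.1.** *Assume (2.1), and let $f:\mathcal X^n\to\mathbb R$ have constants $\mathbf c$. There is a nonnegative vector $\tilde{\mathbf c}$ with $\|\tilde{\mathbf c}\|_2\le R\|\mathbf c\|_2$ and $\|\tilde{\mathbf c}\|_\infty\le R\|\mathbf c\|_\infty$ such that:*

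1. *$\Pi f$ has constants $\big(\sum_{t=1}^n\tilde c_ta_{t+i-1}\big)_{i\ge1}$.*
2. *For a deterministic past, $\mathbb E[f|X_1,\dots,X_t]$ varies by at most $\tilde c_t$ as a function of $X_t$, and $f$ is $(R^2\|\mathbf c\|_2^2/4)$-sub-Gaussian.*

*Moreover, any function on $\mathcal X^{\mathbb N}$ with constants $\mathbf c$ is $(R^2\|\mathbf c\|_2^2/4)$-sub-Gaussian under $\mu$.*

By Bayes' formula, the law of $y=(X_0,X_{-1},\dots)$ given $(X_1,\dots,X_k)=x$ is
$$\nu_x(dy)=\frac{e^{\Phi_x(y)}\mu(dy)}{\mu(e^{\Phi_x})},\qquad\Phi_x(y)=\sum_{t=1}^k\log p(x_t|x_{t-1},\dots,x_1,y).$$
Jensen's inequality gives
$$\log\frac{d\nu_x}{d\mu}\le\Phi_x-\mu(\Phi_x).\tag{3.2}$$
We write $(x,y)$ for the past $(x_k,\dots,x_1,y_1,y_2,\dots)$.

Let $\mathcal L$ be the class of functions of finitely many variables having constants with $\|\mathbf c\|_2\le1$. Inside a conditional expectation given $\mathcal F_k$ or $\mathcal G_k$, a function $f\in\mathcal L$ is evaluated at $(X_{k+1},X_{k+2},\dots)$. Define
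$$\Delta_k(x)=\inf\big\{v>0:\ \Pi f(x,\cdot)\text{ is $v$-sub-Gaussian under $\nu_x$ for all }f\in\mathcal L\big\},$$
and set $\Delta_k=\Delta_k(X_1,\dots,X_k)$. Conditioning first on $\mathcal G_k$ and using Proposition 3.1, we get, for $f\in\mathcal L$ and $t>0$,
$$\mathbb P\big(\pm(f-\mathbb E[f|\mathcal F_k])\ge t\ \big|\ \mathcal F_k\big)\le\exp\Big(-\frac{2t^2}{R^2+4\Delta_k}\Big).\tag{3.3}$$
With $\Delta_k=0$, this is the bound for a deterministic past.

To control $\Delta_k$, we measure how much an atypical sample can tell about the remote past. For $m\ge0$, set
$$Z_m=(X_{-m},X_{-m-1},\dots),\qquad B_m=(X_{-m+1},\dots,X_k).$$

**Proposition 3.2.** *Assume (2.1) and (2.2) with $1<\gamma<3/2$. Let $P$ be the law of $(X_t)_{t\le k}$, and let $Q$ be a probability with a bounded density with respect to $P$. Let $H$ be the relative entropy of $Q$ with respect to $P$ on $\mathcal F_k$, and put $s=D(Q\|P)-H\ge0$. Then, for all $m\ge0$,*
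$$J_m:=\mathbb E_Q\,D\big(Q(Z_m\in\cdot\,|B_m)\,\big\|\,\mu\big)\le C\Big(1+s+\frac{H\wedge k}{(m+1)^{2\gamma-2}}\Big).$$

## 4 Deviation inequalities for the variable $\Delta_k$

### 4.1 Upper bound

**Proposition 4.1.** *Assume (2.1) and (2.2) with $1<\gamma<3/2$. For all $k\ge1$ and $v\ge Ck^{2-2\gamma}$,*
$$\mathbb P(\Delta_k>v)\le\exp\big(-c\,v\,k^{4\gamma-4}\big).\tag{4.1}$$
*Moreover,*
$$\Delta_k\le Ck^{5-4\gamma}\quad\text{almost surely.}\tag{4.2}$$

**Remark 4.1.** We add two comments.

1. By Proposition 3.1 and the Cauchy–Schwarz inequality, for $f\in\mathcal L$,
$$\Pi f(x,\cdot)\ \text{ has constants }\ c_l\le C(k+l)^{1/2-\gamma}.\tag{4.3}$$
Summing these bounds controls $\Delta_k$ only when $\gamma>3/2$. Proposition 4.1 concerns a range where this comparison of deterministic pasts gives nothing.

2. The exceptional event in (4.1) is the same for all $f\in\mathcal L$, and thus for all prediction horizons.

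### 4.2 Lower bound

Our main result shows that neither (4.1) nor (4.2) can be improved. For the chain (2.3), consider the function of $\mathcal L$ given by
$$f_k=\frac1{2\sqrt k}\sum_{t=k+1}^{2k}Y_tW_t.$$

**Proposition 4.2.** *Consider the chain (2.3) with $1<\gamma<3/2$. Let $k$ be large enough, with $k/2$ a power of $\Lambda$, and let*
$$Ck^{2-2\gamma}\log k\le v\le ck^{5-4\gamma}.$$
*There exist an $\mathcal F_k$-measurable variable $\theta$ and an event $E\in\mathcal F_k$ such that*
$$\mathbb P(E)\ge\exp\big(-C\,v\,k^{4\gamma-4}\big)$$
*and, on $E$, for both choices of the sign,*
$$\mathbb P\big(\pm(\mathbb E[f_k|\mathcal G_k]-\theta)>2\sqrt v\ \big|\ \mathcal F_k\big)\ge\frac3{10}.\tag{4.4}$$
*In particular, $\Delta_k>v$ and $\operatorname{Var}(f_k|\mathcal F_k)>v$ on $E$.*

**Remark 4.2.** The two propositions explain the exponent $5/4$. The samples for which $\Delta_k$ exceeds a fixed level have probability at most $\exp(-ck^{4\gamma-4})$, for large $k$. In the chain (2.3), every sample has probability at least $e^{-Ck}$. The two exponents meet when $4\gamma-4=1$.

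## 5 Applications

### 5.1 McDiarmid inequality given a finite sample

**Proposition 5.1.** *Assume (2.1) and (2.2).*

1. *For every $\gamma>1$, $\Delta_k\to0$ almost surely.*
2. *If $\gamma\ge5/4$, then for all $k\ge1$, $f\in\mathcal L$ and $t>0$,*
$$\mathbb P\big(\pm(f-\mathbb E[f|\mathcal F_k])\ge t\ \big|\ \mathcal F_k\big)\le e^{-ct^2}\quad\text{almost surely.}\tag{5.1}$$
*If $\gamma>5/4$, then also $\|\Delta_k\|_\infty\to0$.*
3. *If $1<\gamma<5/4$, the chain (2.3) satisfies $\|\operatorname{Var}(f_k|\mathcal F_k)\|_\infty\ge ck^{5-4\gamma}$ for infinitely many $k$. Hence (5.1) fails for every positive constant.*

*Proof.* We may suppose $\gamma<3/2$. Point 1 follows from (4.1) with $v=Ck^{2-2\gamma}$ and the Borel–Cantelli lemma. Point 2 follows from (4.2) and (3.3). Point 3 is Proposition 4.2 with $v=ck^{5-4\gamma}$. ∎

**Remark 5.1.** In point 3, a sum of $k$ bounded variables has a conditional standard deviation of order at least $k^{3-2\gamma}$. As $\gamma\downarrow1$, the exponent approaches that of the trivial bound $k$. So no conditional moment bound of order $k^{1-\epsilon}$, with a fixed $\epsilon>0$, follows from $\sum a_i<1$ alone.

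### 5.2 The martingale decomposition

Let $f:\mathcal X^n\to\mathbb R$ have constants $(1,\dots,1)$. As in [6], put
$$g_k=\mathbb E[f(X_1,\dots,X_n)|\mathcal F_k],\qquad d_k=g_k-g_{k-1}.$$

**Proposition 5.2.** *If (2.1) and (2.2) hold with $\gamma\ge5/4$, then*
$$\|d_k\|_\infty\le C(n/k)^{1/4}\qquad\text{and}\qquad\sum_{k=1}^n\|d_k\|_\infty^2\le Cn.$$
*If $1<\gamma<5/4$, then for the chain (2.3) and infinitely many $n$, some such $f$ satisfies*
$$\sum_{k=1}^n\|d_k\|_\infty^2\ge cn^{6-4\gamma}.$$

*Proof.* For the second claim, take $n=2k$ and $f=\sqrt kf_k$. Apply point 3 of Proposition 5.1 and the identity $\operatorname{Var}(f|\mathcal F_k)=\sum_{i>k}\mathbb E[d_i^2|\mathcal F_k]$.

For the first claim, we may take $\gamma=5/4$. For every $N\ge1$,
$$\sum_{l\ge1}\Big(\sum_{t=1}^N(t+l-1)^{-5/4}\Big)^2\le C\sum_{l\ge1}\min\big(l^{-1/2},N^2l^{-5/2}\big)\le C\sqrt N.\tag{5.2}$$
Fix $x\in\mathcal X^{k-1}$. By (2.2) and (5.2), $\Phi_x$ is $C\sqrt k$-sub-Gaussian under $\mu$. Then (3.1) and (3.2) give $D(\nu_x\|\mu)^2\le C\sqrt k\,(1+D(\nu_x\|\mu))$, so that $1+D(\nu_x\|\mu)\le C\sqrt k$.

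Let $u_b(y)$ be the conditional expectation of $f$ given the past $y$ and the observations $x$ and $X_k=b$. Fix $b_0$ and put $u=u_{b_0}$. Proposition 3.1 gives $|u_b-u|\le R$. Since $p$ is bounded below, Bayes' formula yields
$$|g_k(x,b)-\nu_x(u)|\le R+C\,\big|\operatorname{Cov}_{\nu_x}\big(u,\,p(b|x,\cdot)\big)\big|.$$
Under $\mu$, the function $u$ is $C\sqrt n$-sub-Gaussian by Proposition 3.1 and (5.2), and $p(b|x,\cdot)$ is $Ck^{-3/2}$-sub-Gaussian. By (3.1), the covariance is at most $Cn^{1/4}k^{-3/4}\sqrt k$ in absolute value. As $g_{k-1}(x)$ is an average of $g_k(x,\cdot)$, the claim follows. ∎

**Remark 5.2.** Points 1 and 2 of Proposition 3.1 in the arXiv version of [6] would each give $|d_k|\le R$ for the chain (2.3). They therefore do not hold for a general random past, even a stationary one. Their proof integrates the past against $\mu$, whereas conditioning on $\mathcal F_k$ requires $\nu_x$. The results of [6] for a deterministic past are not affected.

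### 5.3 Conclusions

Under (2.1) and (2.2), the McDiarmid constant for a deterministic past is recovered asymptotically along almost every sample. A bound that is uniform in the sample holds throughout the class exactly when $\gamma\ge5/4$. We have not treated unbounded state spaces, or transition laws for which (2.2) fails.

## Appendix

### Proof of Proposition 3.1

Set $r_0=1$ and $r_t=\sum_{i=1}^ta_ir_{t-i}$, so that $\sum_tr_t=R$. Put $\tilde c_t=\sum_{j\ge t}r_{j-t}c_j$. The bounds on its norms follow from Young's convolution inequality.

Run the recursion from two pasts $z,z'$ with the same innovations. Then $\delta_t=\mathbb E\,d(X_t,X_t')$ satisfies
$$\delta_t\le e_t+\sum_{i<t}a_i\delta_{t-i},\qquad e_t=\sum_{i\ge1}a_{t+i-1}d(z_i,z_i').$$
Hence $\delta_t\le\sum_{j=1}^tr_{t-j}e_j$, and $|\Pi f(z)-\Pi f(z')|\le\sum_t\tilde c_te_t$. This proves point 1.

In the same way, changing $X_t$ alone and continuing the recursion gives $\delta_j\le r_{j-t}$ for $j\ge t$. So the $t$-th martingale difference of $f$ has a conditional range of length at most $\tilde c_t$. Hoeffding's lemma proves point 2.

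Finally, apply point 2 to $f(X_{N+1},\dots,X_{N+n})$ given $\mathcal G_0$, and let $N\to\infty$. The conditional mean converges uniformly to the stationary mean, because $\sup_{z,z'}\delta_t\to0$. This proves the last assertion for functions of finitely many coordinates. The general case follows by freezing the remote coordinates, which is a uniform approximation. ∎

### Proof of Proposition 3.2

Let $p_t$ and $q_t$ be the conditional densities of $X_t$ given $\mathcal G_{t-1}$, under $P$ and $Q$ respectively. Define
$$h_t=\mathbb E_Q\int(\sqrt{q_t}-\sqrt{p_t})^2\,d\pi,\qquad T_m=\sum_{t\le-m}h_t.$$
The integral is at most $2$, and at most the relative entropy of $q_t$ with respect to $p_t$. The chain rule and the convexity of relative entropy give
$$T_m\le D\big(Q(Z_m\in\cdot)\,\|\,\mu\big)\le J_m,\qquad\sum_{t=1}^kh_t\le\min(2k,H+s).\tag{A.1}$$

*Step 1: a reverse inequality.* Fix $m$. For $-m<t\le k$, put
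$$\ell_t(b,z)=\log p(b|X_{t-1},\dots,X_{-m+1},z)-\int\log p(b|X_{t-1},\dots,X_{-m+1},z')\,\mu(dz'),$$
and write $\ell_t(b)=\ell_t(b,Z_m)$.

Since $\mathcal F_k\subset\sigma(B_m)$, the conditional relative entropy of $Q$ with respect to $P$ given $B_m$ is at most $s$. By stationarity, (3.2) applies to the word $B_m$. Therefore
$$J_m\le s+\sum_{t=-m+1}^k\mathbb E_Q\,\ell_t(X_t).\tag{A.2}$$
In particular $J_m$ is finite.

Let $i=t+m$ and $e_i=\min\big(1,\,i^{1-2\gamma}(1+J_m)\big)$. For fixed $B_m$ and $b$, the function $\ell_t(b,\cdot)$ is bounded by $C$. It is also centered and $Ci^{1-2\gamma}$-sub-Gaussian under $\mu$, by (2.2) and Proposition 3.1. Applying (3.1) conditionally on $B_m$, we get
$$\mathbb E_Q\,\ell_t(X_t)^2+\mathbb E_Q\int\ell_t^2\,d\pi\le Ce_i.$$
As $p_t\le C$, the Cauchy–Schwarz inequality yields
$$\mathbb E_Q\int\ell_t\,(q_t-p_t)\,d\pi\le\Big(2h_t\,\mathbb E_Q\int\ell_t^2\,(q_t+p_t)\,d\pi\Big)^{1/2}\le C\sqrt{h_te_i}.$$

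Next, if $p,p'$ are two transition densities and $w=\log(p/p')$, then $w$ is bounded and
$$\int wp\,d\pi=\int(e^{-w}-1+w)\,p\,d\pi\le C\int w^2\,d\pi.$$
Take $w=\ell_t(\cdot,Z_m)-\ell_t(\cdot,z')$ and integrate in $z'$ against $\mu$. This gives $\mathbb E_Q\int\ell_tp_t\,d\pi\le Ce_i$.

We have $\sum_ie_i\le C(1+J_m)^{1/(2\gamma-1)}$. Thus (A.2) becomes
$$J_m\le s+C(1+J_m)^{1/(2\gamma-1)}+C\sqrt{1+J_m}\,\sum_{i=1}^{k+m}i^{1/2-\gamma}\sqrt{h_{i-m}}.$$
Since $1/(2\gamma-1)<1$, Young's inequality allows us to absorb $J_m$ on the left:
$$J_m\le C\Big(1+s+\Big(\sum_{i=1}^{k+m}i^{1/2-\gamma}\sqrt{h_{i-m}}\Big)^2\Big).\tag{A.3}$$

*Step 2: hole filling.* Taking $m=0$ in (A.3), and using the Cauchy–Schwarz inequality and (A.1), we find
$$\Sigma:=\sum_{t\le k}h_t\le C(1+s+H\wedge k).\tag{A.4}$$
For $1\le L\le m$, split the sum in (A.3) at $i=L$, and apply the Cauchy–Schwarz inequality to each part. We obtain
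$$T_m\le J_m\le C_0\big(1+s+L^{2-2\gamma}\Sigma+T_{m-L}-T_m\big).\tag{A.5}$$
With $\rho=C_0/(1+C_0)<1$, it follows that
$$T_m\le\rho\,T_{m-L}+1+s+L^{2-2\gamma}\Sigma.$$

Choose $\eta\in(0,1/2)$ such that $\rho'=\rho/(1-\eta)<1$, and set
$$\psi_m=1+s+(m+1)^{2-2\gamma}\Sigma,\qquad K=\frac2{\eta(1-\rho')}.$$
We prove $T_m\le K\psi_m$ by induction, using $0<2\gamma-2<1$. If $m+1<2/\eta$, then $T_m\le\Sigma\le(2/\eta)\psi_m$. Otherwise take $L=\lfloor\eta(m+1)\rfloor$. Then $\eta(m+1)/2\le L\le m$ and $\psi_{m-L}\le\psi_m/(1-\eta)$, so
$$T_m\le\rho'K\psi_m+(2/\eta)\psi_m=K\psi_m.$$

Now (A.5) with $L=\lceil m/2\rceil$ gives $J_m\le C\psi_m$ for $m\ge1$, and (A.3) gives it for $m=0$. We conclude by (A.4). ∎

### Proof of Proposition 4.1

Up to additive constants, the functions of $\mathcal L$ with $n$ arguments form a bounded equicontinuous family on a separable space. Hence a countable family $f^1,f^2,\dots$ is dense in $\mathcal L$, modulo constants, for bounded pointwise convergence. By dominated convergence it defines the same $\Delta_k$, which is therefore measurable.

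Put $u_x^r=\Pi f^r(x,\cdot)-\mu(\Pi f^r(x,\cdot))$. For $v>0$ and $N\ge1$, let
$$E_N=\big\{x:\ \nu_x\big(e^{(u_x^r)^2/v}\big)>e\ \text{ for some }r\le N\big\}.$$
Suppose that $P(E_N)>0$. For $x\in E_N$, set $U(x,\cdot)=u^r_x$ with the first such $r$. Define $Q$ by the bounded density
$$\frac{dQ}{dP}(x,y)=\frac{\mathbf 1_{E_N}(x)}{P(E_N)}\,\frac{e^{U(x,y)^2/v}}{\nu_x\big(e^{U(x,\cdot)^2/v}\big)}.$$
In the notation of Proposition 3.2,
$$H=-\log P(E_N),\qquad v(1+s)\le\mathbb E_QU^2.\tag{A.6}$$

We split $U$ according to the distance into the past. For fixed $x$, let $U^{(m)}$ be the conditional expectation of $U(x,\cdot)$ given $Z_m$, under $\mu$. By (4.3) and point 2 of Proposition 3.1, applied given $Z_m$, the difference $U-U^{(m)}$ is centered and $Cmk^{1-2\gamma}$-sub-Gaussian under $\mu$. Also, $U$ itself is centered and $Ck^{2-2\gamma}$-sub-Gaussian.

Let $m_j=2^j-1$, and let $j_*$ satisfy $k\le2^{j_*}<2k$. Then $U=\sum_{j=0}^{j_*}U_j$, where
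$$U_j=U^{(m_j)}-U^{(m_{j+1})}\quad(j<j_*),\qquad U_{j_*}=U^{(m_{j_*})}.$$
For fixed $x$, each $U_j$ is a function of $Z_{m_j}$ which is centered and $C2^jk^{1-2\gamma}$-sub-Gaussian under $\mu$. Apply (3.1) given $B_{m_j}$, and then Proposition 3.2:
$$\mathbb E_QU_j^2\le C\,2^jk^{1-2\gamma}\big(1+s+2^{j(2-2\gamma)}(H\wedge k)\big).$$
We sum by Minkowski's inequality. Since $\gamma<3/2$, both geometric sums are of the order of their last term, so
$$\mathbb E_QU^2\le C_1\big(k^{2-2\gamma}(1+s)+k^{4-4\gamma}(H\wedge k)\big).$$

If $v\ge2C_1k^{2-2\gamma}$, comparison with (A.6) gives
$$H\wedge k\ge\frac{vk^{4\gamma-4}}{2C_1}.$$
Thus $P(E_N)\le\exp(-vk^{4\gamma-4}/(2C_1))$, and $P(E_N)=0$ if $v>2C_1k^{5-4\gamma}$. The same bounds hold for the increasing union of the $E_N$.

Outside this union, $\nu_x(e^{(u_x^r)^2/v})\le e$ for all $r$. Such a bound implies that $u_x^r$ is $C_2v$-sub-Gaussian under $\nu_x$, with a universal constant $C_2$ (see [10, Proposition 2.5.2 and Lemma 2.6.8]). Hence $\Delta_k(x)\le C_2v$ there, and both claims follow. ∎

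### Proof of Proposition 4.2

We bias the observed $W_t$ so that a long sum of hidden signs becomes large in absolute value under the conditional law. We then move the bias one site at a time, until both signs of this sum are likely.

*Step 1: notation.* Write $k=2n$, $m=\Lambda n$ and $y_l=Y_{1-l}$ for $l\ge1$. Only these signs of the hidden past matter, and they are i.i.d. under $\mu$. Averaging over $Y_t$ in (2.3) gives $\mathbb E[Y_tW_t|\mathcal G_{t-1}]=\frac12\sum_ia_iY_{t-i}$. Hence
$$\mathbb E[f_k|\mathcal G_k]=\theta+\frac{\kappa\sqrt k}{4m^\gamma}M,\qquad M=\sum_{l\ge1}\alpha_ly_l,$$
where $\theta$ is $\mathcal F_k$-measurable and
$$\alpha_l=\frac1k\sum_{t=k+1}^{2k}\sum_{r\ge0}\Lambda^{-r\gamma}\,\mathbf 1_{\{l\le m\Lambda^r-t+1\}}.$$
The contribution of $r=0$ equals $1$ for $l\le m-2k$, vanishes for $l>m$, and lies in $[0,1]$ otherwise. For the remaining terms we use
$$\sum_{r\ge1}\Lambda^{-r\gamma}\sqrt{m\Lambda^r}\le2\sqrt n.\tag{A.7}$$
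It follows that
$$\|\alpha-\mathbf 1_{[1,m-t+1]}\|_2\le4\sqrt n,\qquad1\le t\le k.\tag{A.8}$$

For $\beta>0$, set
$$q=n/4,\qquad\lambda=\beta\kappa qm^{-\gamma},\qquad N=\lambda^2m,\qquad M_0=\lambda m/10.$$
Choose $\beta$ so that $\kappa\sqrt k\,M_0/(4m^\gamma)=2\sqrt v$. Then, for some constants $c_1,c_2>0$,
$$v=c_1\beta^2k^{5-4\gamma},\qquad N=c_2vk^{2\gamma-2}.\tag{A.9}$$
With suitable constants in the range of $v$, we therefore have $\beta\le1/2$ and $N\ge80\log(2k)$. Note also that $\lambda\le1/4$.

By Kolmogorov's inequality, with probability at least $1/2$,
$$\max_{t\le k}|Y_1+\dots+Y_t|\le2\sqrt n.\tag{A.10}$$
Fix such values of $Y_1,\dots,Y_k$. For $n\ge64$, we can choose sets $I_+$ and $I_-$ of $q$ integers of $(n,2n]$ with $Y_t=\pm1$ on $I_\pm$.

*Step 2: the likelihood.* For $1\le t\le k$, let $\bar\phi_t=\mu(\phi_t)$ and $\xi_t=\phi_t-\bar\phi_t$. Then $|\xi_t|\le1/4$. By the bounded differences inequality, $\xi_t$ is $\sigma_t^2$-sub-Gaussian under $\mu$, with $\sigma_t^2=Ct^{1-2\gamma}$. Choose $t_0$ with $\sum_{t>t_0}\sigma_t^2\le1/32$. Convexity gives $\mu(\exp(8\sum_{t_0<t\le k}\xi_t^2))\le\sqrt2$, and so
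$$\mu(e^{8S})\le C,\qquad\text{where }S=\sum_{t=1}^k\xi_t^2.\tag{A.11}$$

For $I\subset I_+\cup I_-$, let $Q_I$ be the law of independent signs $w_1,\dots,w_k$ with means $\bar\phi_t+\beta(1-\bar\phi_t^2)\mathbf 1_I(t)$. Put $\omega_t=w_t/(1+w_t\bar\phi_t)$. Then $|\omega_t|\le4/3$ and $\mathbb E_{Q_I}\omega_t=\beta\mathbf 1_I(t)$.

Given all the $Y_t$, the probability that $(W_1,\dots,W_k)=w$ equals
$$Q_\emptyset(w)L_w(y),\qquad L_w=\prod_{t=1}^k(1+\omega_t\xi_t).\tag{A.12}$$
The law of $y$ given the sample is thus $\nu_w=L_w\,\mu/\mu(L_w)$. Since $|\omega_t\xi_t|\le1/3$,
$$\Big|\log L_w-\sum_{t=1}^k\omega_t\xi_t\Big|\le2S.\tag{A.13}$$

*Step 3: the main term.* Write $\log L_w=G_I+\mathcal R_{I,w}$, where
$$G_I=\frac\lambda q\sum_{t\in I}(Y_tM)_+=\lambda\Big(\frac{|I\cap I_+|}qM_++\frac{|I\cap I_-|}q(-M)_+\Big).$$
We claim that, for $k$ large enough,
$$\mathbb E_{Q_I}\,\mu\big(e^{|\mathcal R_{I,w}|}\big)\le e^{N/80}.\tag{A.14}$$

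For $n<t\le2n$, define $\zeta_t$ by $\xi_t=\kappa m^{-\gamma}\big((Y_tM)_++\zeta_t\big)$. The blocks of length at most $n$ in (2.3) contain only observed signs, so they do not contribute to $\xi_t$. The block of length $m$ is the sum of $M_t^\circ=\sum_{l\le m-t+1}y_l$ and an observed part, which is bounded by (A.10). Since $\mu(|M_t^\circ|)\le\sqrt m$ and $4\sqrt n\le\sqrt m$, we get
$$|\zeta_t|\le|M_t^\circ-M|+|\chi_t|+2\sqrt m,$$
where $\chi_t$ is the centered contribution of the longer blocks.

By (A.8), $M_t^\circ-M$ is $16n$-sub-Gaussian. By (A.7) and the bounded differences inequality, $\chi_t$ is $4n$-sub-Gaussian. Both are centered, so the Cauchy–Schwarz inequality gives
$$\mu(e^{\tau|\zeta_t|})\le2\exp(2\tau\sqrt m+20\tau^2n),\qquad\tau\ge0.$$
Let $\mathcal R'=(\lambda/q)\sum_{t\in I}\zeta_t$. As $|I|\le2q$, convexity and the choice $\tau=4\lambda$ yield
$$\mu(e^{2|\mathcal R'|})\le2\exp\big(8\sqrt N+320N/\Lambda\big).$$

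We have $\beta\sum_{t\in I}\xi_t=G_I+\mathcal R'$. By (A.13), $\mathcal R''=\mathcal R_{I,w}-\mathcal R'$ then satisfies
$$|\mathcal R''|\le\Big|\sum_{t=1}^k(\omega_t-\mathbb E_{Q_I}\omega_t)\,\xi_t\Big|+2S.$$
For fixed $y$, Hoeffding's lemma gives $\mathbb E_{Q_I}e^{2|\mathcal R''|}\le2e^{8S}$. By (A.11) and the Cauchy–Schwarz inequality, the left side of (A.14) is at most $C\exp(4\sqrt N+160N/\Lambda)$. As $160/\Lambda<1/80$ and $N\ge80\log(2k)$, the claim follows.

*Step 4: two phases.* Call $w$ *good for $I$* if $\mu(e^{|\mathcal R_{I,w}|})\le e^{N/40}$. By (A.14), this fails with $Q_I$-probability at most $e^{-N/80}\le1/(2k)$.

Suppose that $I$ contains $I_+$ or $I_-$. Then $G_I\ge\lambda M$ or $G_I\ge-\lambda M$, respectively. Since $\log\cosh(\lambda/2)\ge\lambda^2/9$ and $m-2k\ge0.9m$,
$$\mu(e^{G_I/2})\ge\cosh(\lambda/2)^{m-2k}\ge e^{N/10}.$$
If $w$ is good for $I$, the Cauchy–Schwarz inequality gives
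$$\mu(L_w)\ge\frac{\mu(e^{G_I/2})^2}{\mu(e^{-\mathcal R_{I,w}})}\ge e^{N/5-N/40}.$$
Consequently
$$\nu_w(G_I\le N/10)\le\frac{e^{N/10+N/40}}{e^{N/5-N/40}}=e^{-N/20}\le\frac1{10}.\tag{A.15}$$
The event in (A.15) contains $\{|M|\le M_0\}$. It contains $\{M\le M_0\}$ if $I=I_+$, and $\{M\ge-M_0\}$ if $I=I_-$.

Go from $I_+$ to $I_-$ by adding the elements of $I_-$ one at a time, and then removing those of $I_+$ one at a time. This path has $2q+1\le k$ sets, each containing $I_+$ or $I_-$. Realize the corresponding laws $Q_I$ with the same $k$ uniform variables. Consecutive words then differ in at most one letter. With probability at least $1/2$, every word is good for its set.

On that event, $\nu_w(M>M_0)$ is at least $9/10$ at the start of the path and at most $1/10$ at its end. Changing $w_t$ multiplies the likelihood (A.12) by $(1+\phi_t)/(1-\phi_t)\in[1,5/3]$ or by its inverse. So one step multiplies any $\nu_w$-probability by at least $3/5$. At the first word for which $\nu_w(M>M_0)\le1/2$, we therefore have, using also (A.15),
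$$\nu_w(M>M_0)\ge\frac3{10},\qquad\nu_w(M<-M_0)\ge\frac3{10}.\tag{A.16}$$

*Step 5: the probability of coexistence.* Let $\mathcal W$ be the set of all words satisfying (A.16). By Step 4, some $I$ on the path has $Q_I(\mathcal W)\ge1/(2k)$. Moreover,
$$\mathbb E_{Q_\emptyset}\Big(\frac{dQ_I}{dQ_\emptyset}\Big)^2=\prod_{t\in I}\big(1+\beta^2(1-\bar\phi_t^2)\big)\le e^{\beta^2k}.$$
The Cauchy–Schwarz inequality gives $Q_\emptyset(\mathcal W)\ge(2k)^{-2}e^{-\beta^2k}$. By Jensen's inequality, (A.13) and (A.11), we also have $\mu(L_w)\ge e^{-2\mu(S)}\ge c$ for every $w$.

Let $E$ be the event that (A.10) holds and that $(W_1,\dots,W_k)$ belongs to the corresponding set $\mathcal W$. From (A.12), (A.9) and the lower bound on $v$,
$$\mathbb P(E)\ge ck^{-2}e^{-\beta^2k}\ge\exp\big(-Cvk^{4\gamma-4}\big).$$
By the choice of $\beta$, (A.16) is exactly (4.4). Finally, comparing two conditionally independent copies gives, on $E$,
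$$\operatorname{Var}\big(\mathbb E[f_k|\mathcal G_k]\,\big|\,\mathcal F_k\big)\ge(3/10)^2(4\sqrt v)^2>v.$$
This variance is at most $\Delta_k$ and at most $\operatorname{Var}(f_k|\mathcal F_k)$. ∎
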